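\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Sharp Privacy Bounds for Minimum, Maximum and Median Queries\\ under Query-Set-Size Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Databases of personal records are often opened to statistical queries on the condition that every query covers at least $k$ records. Nussbaum and Segal studied this rule for minimum, maximum and median queries over ranges of $n$ records on a line. They showed that for $k\ge4$ the values can be assigned so that one record stays hidden from any attacker. In this paper we find how many records can stay hidden. For all $k\ge7$ and $n\ge2k-1$ the answer is exactly $n-\lfloor\frac{n}{2k-1}\rfloor-\lfloor\frac{n+2}{2k-1}\rfloor$. We then consider the stronger demand that a value never appear in any result, and show that the least possible number of values that do appear is $\frac{4n}{k+1}+O(1+n/k^3)$. Finally, we show that privacy does not require specially arranged data. If the values are in random order and both $k$ and $n/k$ tend to infinity, then with high probability an attacker with unlimited queries determines $(2/\sqrt\pi+o(1))\,n/\sqrt k$ records.
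\end{abstract}

\section{Introduction}
An organization that holds data about individuals often wishes to publish statistics about groups while disclosing no single record. One of the oldest tools for this purpose is query-set-size control, under which the database refuses any query that covers fewer than $k$ records. Adam and Wortmann \cite{survey} survey this and related methods. When the attacker chooses query sets freely, the protection is weak. Denning et al.\ \cite{tracker} circumvent the size restriction using trackers, and Dobkin et al.\ \cite{djl}, DeMillo et al.\ \cite{lie} and Reiss \cite{reiss} show how sums or medians of large sets compromise individual records. Deciding whether a list of results determines a record is known as auditing, and has been studied for minimum and maximum queries by Chin \cite{chin} and by Nabar et al.\ \cite{nabar}, among others. We use the notion of exact disclosure from this literature.

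The situation is different when query sets must be ranges. Nussbaum and Segal \cite{ns} consider $n$ vehicles along a road, and queries for the minimum, maximum and median speed over any stretch that holds at least $k$ vehicles. They describe attacks on extreme speeds and on the case $k=3$. Their privacy result \cite[Lemmas 2.1 and 2.2]{ns} is that for $n\ge k\ge4$ some assignment of speeds leaves at least one speed hidden. Their later article \cite{ns-journal} treats further topologies and proposes a privacy probability measure, supported by proofs and simulations (our account of that article rests on its abstract). To our knowledge, neither the largest possible number of hidden speeds nor the asymptotic number for typical data has been determined. In this paper we answer both questions.

In Section \ref{sec:det} we prove our main result: for $k\ge7$ and $n\ge2k-1$, the least possible number of speeds that an attacker can determine is exactly
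\[
\left\lfloor\frac{n}{2k-1}\right\rfloor+\left\lfloor\frac{n+2}{2k-1}\right\rfloor .
\]
For example, with $n=1000$ and $k=10$, the one hidden speed of \cite{ns} becomes $896$, and $897$ is impossible. The hidden speed in \cite{ns} has the stronger property of never being returned by a query. In Section \ref{sec:ret} we show that for every $k\ge5$ all but $4n/k$ speeds can have this property, and we find the optimal fraction up to an error of $O(k^{-3})$. In Section \ref{sec:rand} we turn to speeds in random order, and show that the determined fraction is asymptotically $2/\sqrt{\pi k}$. Section \ref{sec:conc} concludes and lists the cases that remain open.

\section{Determining Speeds from $k$-Limited Results}\label{sec:det}
In this section we first describe what an attacker can infer from each type of query. We then build assignments on which these inferences achieve as little as possible.

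\subsection{Dataset and Query Models}
We use the linear model of \cite{ns}. The vehicles occupy \emph{positions} $1,\ldots,n$, and an \emph{assignment} is a sequence $s=(s_1,\ldots,s_n)$ of distinct real speeds. Throughout, $n\ge k\ge4$. A \emph{range} is a set of consecutive positions. It is \emph{admissible} if it has at least $k$ positions, and it is a \emph{window} if it has exactly $k$. For each admissible range $I$ the attacker may ask:
\begin{itemize}
\item $F_{min}(I)$, the smallest speed in $I$.
\item $F_{max}(I)$, the largest speed in $I$.
\item $F_{med}(I)$, the (lower) median, which is the speed of rank $\lceil |I|/2\rceil$ in $I$, counting from the smallest.
\end{itemize}
The number of queries is unlimited, and the attacker knows where the vehicles are. For $n\ge2k-2$ the latter is no extra assumption, since the minimal answered ranges are the windows and every vehicle is an endpoint of a window.

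Two assignments are \emph{equivalent} if they give the same result on every query. A position $p$ is \emph{determined} in $s$ if $s'_p=s_p$ for every $s'$ equivalent to $s$. It is \emph{returned} if $s_p$ is the result of some query. Let $D(s)$ and $R(s)$ be the numbers of determined and returned positions, and let
\[
D(n,k)=\min_s D(s),\qquad R(n,k)=\min_s R(s).
\]
In this notation, \cite{ns} shows that $D(n,k)\le R(n,k)\le n-1$. We will use three immediate facts.
\begin{itemize}
\item Every determined position is returned, since a speed that is never returned can be perturbed slightly without changing any result.
\item Both notions depend only on the relative order of the speeds.
\item A position that is determined in the restriction of $s$ to an admissible range is also determined in $s$. We call this the \emph{restriction property}.
\end{itemize}

\subsection{Analysis of $F_{min}$ and $F_{max}$}
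The following lemma is a precise form of the attacks on global and local extremes in \cite[Sections 2.3.1 and 2.3.2]{ns}.

\begin{lemma}\label{lem:ext}
Let $B$ be an admissible range, and let $C$ be the intersection of all windows contained in $B$. Let $P$ be the set of positions at which the value $F_{min}(B)$ occurs in assignments equivalent to $s$. Then either $P$ consists of one position, which is therefore determined, or $P\subseteq C$. The same holds for $F_{max}(B)$.
\end{lemma}
\begin{proof}
Let $a=F_{min}(B)$, and suppose that $a$ occurs at $p\notin C$ in some assignment equivalent to $s$. There are two windows in $B$, one a shift of the other by a single position, such that the first contains $p$ and the second does not. The first has minimum $a$ and the second has a larger minimum. In every equivalent assignment, $a$ must then lie in the first window and outside the second. Hence $P=\{p\}$. The maximum is symmetric.
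\end{proof}

In particular, if $n\ge2k$ and the speeds are increasing, applying the lemma to ranges of size $k+1$ shows that every position is determined. No privacy guarantee can therefore hold for all assignments.

\subsection{Analysis of $F_{med}$}
\begin{lemma}\label{lem:cmp}
Let $J$ be an admissible range and let $p\notin J$ be adjacent to $J$. Then the query results determine whether $s_p<F_{med}(J)$.
\end{lemma}
\begin{proof}
If $|J|$ is even, then $F_{med}(J\cup\{p\})=F_{med}(J)$ exactly when $s_p<F_{med}(J)$. If $|J|$ is odd, this equality holds exactly when $s_p>F_{med}(J)$.
\end{proof}

When two such comparisons on the same side of $p$ disagree, the attacker learns the speed itself.

\begin{lemma}\label{lem:cross}
Let $J_1,J_2$ be admissible ranges that both begin at $p+1$ or both end at $p-1$. If $F_{med}(J_1)<s_p<F_{med}(J_2)$, then $p$ is determined.
\end{lemma}
\begin{proof}
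Move the far endpoint one step at a time from $J_1$ to $J_2$. We obtain admissible ranges $J\subset J'$ adjacent to $p$, with $|J'|=|J|+1$, such that $s_p$ lies strictly between their medians. In any assignment, each of these medians has rank $\lceil |J|/2\rceil$ or $\lceil |J|/2\rceil+1$ in $J'$. So in every assignment equivalent to $s$, no speed of $J'$ lies strictly between them, and the value $s_p$ does not occur in $J'$.

Let $J_0$ be the one of $J,J'$ that has even size. Since $F_{med}(J')$ has rank $\lceil(|J|+1)/2\rceil$ in $J'$, the smaller of the two medians is $F_{med}(J_0)$. Thus $s_p$ is the next speed above $F_{med}(J_0)$ in $J_0\cup\{p\}$, which gives $F_{med}(J_0\cup\{p\})=s_p$. In every equivalent assignment the value $s_p$ occurs in $J_0\cup\{p\}$ but not in $J_0$, so it occurs at $p$.
\end{proof}

\subsection{Analysis of the Combined Queries}
To show that a position is not determined, we exchange its speed with another.

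\begin{lemma}\label{lem:swap}
Let $p\ne q$. Suppose that no query over a range containing exactly one of $p,q$ has its result in the closed interval with endpoints $s_p,s_q$. Then neither $p$ nor $q$ is determined.
\end{lemma}
\begin{proof}
Exchange $s_p$ and $s_q$. A range containing both positions or neither keeps its set of speeds. In a range containing exactly one, each of the three results is still present and keeps its rank. The new assignment is thus equivalent to $s$.
\end{proof}

If $s_p$ and $s_q$ are consecutive in the sorted order of all speeds, the hypothesis says only that these queries return neither $s_p$ nor $s_q$. We treat two special cases before the general one.

\subsubsection{Case 1: $n\le2k-2$}
\begin{lemma}\label{lem:short}
If $k\ge5$ and $k\le n\le2k-2$, then $D(n,k)=0$.
\end{lemma}
\begin{proof}
By the restriction property we may take $n=2k-2$. Put the smallest speed at $k-1$, the largest at $k$, and the others in increasing order. Every admissible range contains both $k-1$ and $k$, so Lemma \ref{lem:swap} applies to this pair. Every other position belongs to a pair $p,p+1$ disjoint from $\{k-1,k\}$, and the speeds of such a pair are consecutive. In an admissible range of size $N$ containing exactly one of $p,p+1$, that position has rank $2$ or $N-1$. As $N\ge5$, neither rank is returned, and Lemma \ref{lem:swap} applies again.
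\end{proof}

\subsubsection{Case 2: Small $k$}
Already for $k=4$, a constant fraction of the speeds can be hidden.

\begin{lemma}\label{lem:small}
For all $n\ge k\ge4$, we have $2\lfloor n/(2k-1)\rfloor\le D(n,k)\le 5n/7$.
\end{lemma}
\begin{proof}
In a range of size $2k-1$ the windows share a single position. By Lemma \ref{lem:ext}, the positions of its minimum and maximum are both determined. Taking disjoint ranges of this size gives the lower bound.

For the upper bound, label the positions by repeating the word $MMLLHLL$. At least $2n/7$ of the first $n$ labels are $M$. By the restriction property, it suffices to show that no $M$ position is determined when $7$ divides $n$. Order the speeds by label, with $L<M<H$, and by position within each label. Two adjacent $M$ positions then have consecutive speeds. If an admissible range contains just one of them, say $p$, its other labels read outward from $p$ form a prefix of length at least $3$ of the repeated word $LLHLLMM$. This prefix contains an $L$ and an $H$, so $s_p$ is not the minimum or the maximum. More than half of its letters are $L$, so $s_p$ is not the median. Lemma \ref{lem:swap} completes the proof.
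\end{proof}

\subsubsection{The General Case: $k\ge7$}
\begin{theorem}\label{thm:main}
For all $k\ge7$ and $n\ge2k-1$,
\[
D(n,k)=\left\lfloor\frac{n}{2k-1}\right\rfloor+\left\lfloor\frac{n+2}{2k-1}\right\rfloor .
\]
\end{theorem}
\begin{proof}
Put $m=2k-1$. We first prove the lower bound for every assignment, and then give an assignment that attains it.

\paragraph{Prove the Lower Bound}\mbox{}\\
Write $n=dm+r$ with $d\ge1$ and $0\le r<m$. For $r\le m-3$ the claimed value is $2d$, and Lemma \ref{lem:small} applies. For $r\ge m-2$ the claimed value is $2d+1$. Let $B=[1,2k-3]$. To the right of $B$ there are $d$ disjoint ranges of size $m$, each with two determined positions. It remains to find a determined position in $B$.

Suppose there is none, and let $a=F_{min}(B)$ and $b=F_{max}(B)$. The windows of $B$ intersect in $\{k-2,k-1,k\}$. By Lemma \ref{lem:ext}, each of $a,b$ can occur at two or more of these three positions. So there are a position $p\in\{k-2,k-1,k\}$ and assignments $s',s''$ equivalent to $s$ with $s'_p=a$ and $s''_p=b$.

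The window $J=[p+1,p+k]$ exists because $n\ge 2k$, and it has at most three positions outside $B$. Since $k\ge7$, its median has at least three speeds of $J$ on each side. In $s'$ at most three speeds of $J$ are at most $a$, so $F_{med}(J)>a$. In $s''$ at most three are at least $b$, so $F_{med}(J)<b$. Thus $s'_p<F_{med}(J)<s''_p$, contradicting Lemma \ref{lem:cmp}.

\paragraph{Construct the Assignment}\mbox{}\\
Divide the positions into six classes by their residues modulo $m$, as in Table \ref{tbl:classes}. Order the speeds by class, with $C_1$ slowest and $C_6$ fastest, and let them increase from left to right within each class.

\begin{table}[ht]
\centering
\caption{The classes of the optimal assignment, from slowest to fastest.}\label{tbl:classes}
\begin{tabular}{|c|l|l|}
\hline
Class & Residues modulo $2k-1$ & Type\\
\hline
$C_1$ & $2k-1$ & low\\
$C_2$ & $k-1,\ k$ & low\\
$C_3$ & $1,\ldots,k-4$ and $k+1,\ldots,2k-4$ & middle\\
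$C_4$ & $2k-2$ & high\\
$C_5$ & $k-3,\ k-2$ & high\\
$C_6$ & $2k-3$ & high\\
\hline
\end{tabular}
\end{table}

The classes $C_1$ and $C_6$ have $\lfloor n/m\rfloor$ and $\lfloor(n+2)/m\rfloor$ positions. We show that no other position is determined. By the restriction property, we may assume for this purpose that $m$ divides $n$.

\paragraph{Count Low and High Positions}\mbox{}\\
The distances between successive low positions repeat as $k-1,\,1,\,k-1$. A range with $3$, $4$ or $5$ low positions thus needs size at least $k+1$, $2k$ or $2k+1$ respectively, and every three further low positions add $m$ to this bound. Hence $\ell\ge3$ low positions span at least $2\ell+2$ positions.

The distances between successive high positions repeat as $1,\,k-1,\,1,\,k-2$. A range with $3$, $4$, $5$ or $6$ high positions needs size at least $k$, $k+1$, $2k$ or $2k+1$ respectively, and every four further high positions add $m$. Hence $h\ge3$ high positions span at least $2h$ positions.

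Let $I$ be an admissible range of size $N$, with $\ell$ low and $h$ high positions. All the distances above are less than $k$, so $\ell,h\ge1$. Moreover,
\begin{align}
N&\ge2\ell+2\ \text{ and }\ N\ge2h &&\text{always},\label{eq:a}\\
N&\ge2\ell+3 &&\text{if $I$ begins at a middle position},\label{eq:b}\\
N&\ge2h+2 &&\text{if $I$ ends at a middle position}.\label{eq:c}
\end{align}
When the count concerned is at most $2$, these follow from $N\ge7$. Otherwise they follow from the spans just computed. For \eqref{eq:c} we also use that no middle position directly follows a high one, so the last two positions of $I$ are not high. By \eqref{eq:a} we have $\ell<\lceil N/2\rceil\le N-h$. The minimum of $I$ is therefore at a low position, the median at a middle position, and the maximum at a high position.

\paragraph{Show that $C_2,\ldots,C_5$ Are Not Determined}\mbox{}\\
The class $C_2$ consists of pairs $p,p+1$ with consecutive speeds. An admissible range containing exactly one of them ends at $p$ or begins at $p+1$. It then contains $p-(k-1)$ or $p+k$, a position of $C_1$. So it returns neither speed, and Lemma \ref{lem:swap} applies. The same argument applies to the pairs of $C_5$, with $C_6$ in place of $C_1$.

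Every position of $C_3$ belongs to a pair $p,p+1$ of middle positions, whose speeds are consecutive. If $I$ begins at $p+1$, then $s_{p+1}$ is the smallest middle speed in $I$. Its rank is $\ell+1$, which is less than $\lceil N/2\rceil$ by \eqref{eq:b}. If $I$ ends at $p$, then $s_p$ is the largest middle speed in $I$. Its rank is $N-h$, which is greater than $\lceil N/2\rceil$ by \eqref{eq:c}. In both cases the speed is not a result for $I$, and Lemma \ref{lem:swap} applies.

Finally, let $p\in C_4$. An admissible range containing $p$ either contains $p-1\in C_6$, or begins at $p$ and contains $p+k-2\in C_5$. So $s_p$ is never a maximum, and $p$ is not returned at all.
\end{proof}

Together with Lemma \ref{lem:short}, this gives $D(n,k)$ for all $n\ge k\ge7$.

\section{Speeds That Are Never Returned}\label{sec:ret}
A speed that is not determined may still be narrowed down to a few candidates. A speed that is never returned can vary over a whole interval without changing any result. In this section we count how many speeds can have this stronger protection.

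\subsection{The Case of $k=4$}
\begin{lemma}\label{lem:four}
If $k=4$, then in every assignment each position $p$ with $4\le p\le n-3$ is returned, and $R(s)\ge n-2$.
\end{lemma}
\begin{proof}
A window returns its speeds of ranks $1$, $2$ and $4$. If $p$ is not returned, each window containing $p$ thus has exactly one speed larger than $s_p$. Let $q$ be its position in $[p-3,p]$. The window $[q,q+3]$ has no other speed larger than $s_p$, so the window $[q+1,q+4]$ forces $s_{q+4}>s_p$. Then $s_p=F_{med}([q,q+4])$, a contradiction. Hence every position that is not returned lies in the first or the last window, and each window has at most one.
\end{proof}

The discussion before \cite[Lemma 2.2]{ns} says that for $k\ge4$ and $n\ge2k$ any vehicle can be chosen as the one that is never returned. Lemma \ref{lem:four} shows that this remark fails for $k=4$, although the statement of that lemma is unaffected. The construction below proves the remark for all $k\ge5$.

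\subsection{The General Case: $k\ge5$}
\begin{theorem}\label{thm:ret}
Let $n\ge k\ge5$ and $K=\lfloor k/2\rfloor$. Then
\[
4\left\lfloor\frac{n}{k+2}\right\rfloor\le R(n,k)\le\rho_k n,\qquad\text{where}\quad
\rho_k=\frac1k\left(4-\frac{2(K-2)}{(K+2)(K-1)}\right)\le\frac4k .
\]
For $k\ge7$ we also have $R(n,k)\ge\left(\frac2k+\frac2{k+2}\right)n-4$. Consequently
\[
R(n,k)=\frac{4n}{k+1}+O\!\left(1+\frac n{k^3}\right)
\]
with an absolute implied constant.
\end{theorem}
\begin{proof}
The last statement follows from the others, since $\rho_k$, $\frac2k+\frac2{k+2}$ and $\frac4{k+1}$ are all $\frac4k-\frac4{k^2}+O(k^{-3})$.

\paragraph{Prove the Lower Bounds}\mbox{}\\
Call a range of size $k+2$ a \emph{block}. We claim that the admissible ranges inside a block $[i,j]$ have at least two different medians. Otherwise $[i,j]$, $[i+1,j-1]$, $[i,j-1]$ and $[i+1,j]$ share a median $x$. The first two ranges together contain as many speeds below $x$, with multiplicity, as the last two. This gives $\lceil\frac{k+2}2\rceil+\lceil\frac k2\rceil=2\lceil\frac{k+1}2\rceil$, which is impossible because the left side is odd. Neither of the two medians is the minimum or maximum of the block. So every block has four returned positions, which proves the first lower bound.

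Now let $k\ge7$. Let $a(p)$ be the number of windows whose minimum or maximum is $s_p$. Let $b(p)$ be the number of blocks that contain an admissible range with median $s_p$. Then
\[
\sum_p a(p)=2(n-k+1),\qquad\sum_p b(p)\ge2(n-k-1).
\]
We claim that $a(p)/k+b(p)/(k+2)\le1$. This is clear when $a(p)=0$. Otherwise, let $A$ be the set of left endpoints of the windows counted by $a(p)$. The set $A'=A\cup(A-1)\cup(A-2)$ has at least $a(p)+2$ elements. It lies in $[p-k-1,p]$, which has $k+2$ elements and includes the left endpoint of every block containing $p$. A block with left endpoint in $A'$ contains a window in which $s_p$ is extreme, so it has at most two speeds on one side of $s_p$. Such a block is not counted by $b(p)$, since a median of at least seven speeds has three or more on each side. Thus $b(p)\le k-a(p)$, and the claim follows. Summing over the returned positions gives
\[
R(s)\ge\frac{2(n-k+1)}k+\frac{2(n-k-1)}{k+2}\ge\left(\frac2k+\frac2{k+2}\right)n-4 .
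\]

\paragraph{Construct the Assignment}\mbox{}\\
We define a periodic labeling of all integers. We use the fact that for $\alpha\ge1$, any $N$ consecutive integers contain at least $\lfloor N/\alpha\rfloor$ numbers of the form $\lfloor j\alpha\rfloor$ with $j\in\mathbb Z$.

Call the positions $y_j=\lfloor jk/(K+1)\rfloor$ \emph{free}, and all others \emph{fixed}. Since $y_{j+K+1}=y_j+k$, the fixed positions form $k-K-1>0$ residue classes modulo $k$. A free position $y_j$ is \emph{middle} if $j=\lfloor i(K+2)/2\rfloor$ for some integer $i$, and \emph{outer} otherwise. For odd $k$, the fixed positions are \emph{high} and the outer positions are \emph{low}. For even $k$, the fixed positions are low and the outer positions are high.

Next we mark some positions as \emph{guards}. Mark one residue class modulo $k$ of fixed positions. List the outer positions in increasing order as $(z_i)_{i\in\mathbb Z}$, and mark those whose index is divisible by $K-1$. Any $K+2$ successive free positions include exactly $K$ outer ones. So $z_i=y_j$ implies $z_{i+K}=y_{j+K+2}$, and therefore $z_{i+K-1}\le y_{j+K+1}=z_i+k$. It follows that every window contains a low guard and a high guard. On any $n$ consecutive integers, assign distinct speeds so that
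\[
\text{low guards}<\text{other low}<\text{middle}<\text{other high}<\text{high guards}.
\]
Every minimum and every maximum is then at a guard.

\paragraph{Show that Every Median Is at a Middle Position}\mbox{}\\
Consider a range of size $N\ge k$ with $t$ free positions, of which $M$ are middle. Its median is at a middle position exactly when it has at most $(N-1)/2$ low and at most $N/2$ high positions. Put $e=2t-N$ and $c=2K+2-k$, so that $c=1$ for odd $k$ and $c=2$ for even $k$. For both parities the condition reads
\begin{equation}\label{eq:balance}
c-1\le e\le2M-2+c .
\end{equation}
We have $t\ge\lfloor N(K+1)/k\rfloor\ge\lfloor(N+c)/2\rfloor$. This gives the left inequality, as well as $t\ge K+1$. We also have $M\ge\lfloor2t/(K+2)\rfloor$. If $t=K+1$, then $M\ge1$ and $e\le c$, as required.

If $t\ge K+2$, then $M\ge2$. The $t$ free positions span at least $\lfloor(t-1)k/(K+1)\rfloor+1$ positions, so
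\[
e\le1+\left\lceil\frac{c(t-1)}{K+1}\right\rceil .
\]
From $2t\le(M+1)(K+2)-1$ we get
\[
2(t-1)\le(M+1)(K+1)+M-2\le(2M-1)(K+1).
\]
Hence $e\le2M$ if $c=2$, and $e\le M+1\le2M-1$ if $c=1$. This proves \eqref{eq:balance}.

\paragraph{Count the Returned Positions}\mbox{}\\
Only guards and middle positions can be returned. They form a periodic set of density
\[
\frac1k+\frac{K+1}k\left(\frac{K}{(K+2)(K-1)}+\frac2{K+2}\right)=\rho_k .
\]
By averaging over shifts, some $n$ consecutive integers contain at most $\rho_kn$ of them.
\end{proof}

Since $\rho_k<1$, a suitable shift leaves any prescribed position unreturned. The protection is also joint. The speeds of all low positions other than guards can be changed simultaneously, to any distinct values between the low guards and the middle speeds, without affecting a single result. The same holds for the high positions.

\section{Random Speeds}\label{sec:rand}
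The assignments above are carefully arranged, while a database owner does not choose the data. We now let the speeds be in uniformly random order, as they are when drawn independently from any continuous distribution. Since only the order matters, we take them to be independent and uniform on $(0,1)$.

We use one tail bound repeatedly. Let $S_j$ be a random walk with $S_0=0$ and independent $\pm1$ steps of mean $-\theta<0$. By Hoeffding's lemma \cite{hoeffding}, a step $\xi$ satisfies $\E e^{\theta\xi}\le e^{-\theta^2/2}$. So $e^{\theta(S_j+\theta j/2)}$ is a nonnegative supermartingale, and the maximal inequality gives
\begin{equation}\label{eq:tail}
\Pr\Big[\sup_{j\ge0}\,(S_j+\theta j/2)\ge z\Big]\le e^{-\theta z}.
\end{equation}

\subsection{Privacy of a Single Vehicle}
Let $G(w)=(1+w^2/2)e^{-w^2/2}$ for $w\ge0$, and $G(w)=1$ for $w<0$. This function is nonincreasing.

\begin{lemma}\label{lem:single}
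Let $\kappa=k-1$. For every $n\ge k$ and every position $p$:
\begin{enumerate}
\item The probability that $s_p$ is returned by $F_{min}$ or $F_{max}$ is at most $4/k$.
\item Given $s_p=x$, the probability that $s_p$ is returned by $F_{med}$ is at most $G\big(\sqrt\kappa\,(|2x-1|-2/\kappa)\big)$.
\end{enumerate}
In particular, $p$ is returned with probability at most $2/\sqrt{k-1}+6/(k-1)$, regardless of $n$.
\end{lemma}
\begin{proof}
If $s_p$ is returned by $F_{min}$, it is the minimum of some window. Take the leftmost such window. Either this is the leftmost window containing $p$, or the speed just to its left is smaller than $s_p$. The first event has probability $1/k$. The second has probability at most $1/(k(k+1))$ for each of at most $k-1$ windows. The total is less than $2/k$, and the maximum is symmetric.

For the second part let $\theta=|2x-1|$. We may assume $\theta>2/\kappa$. For $i\ne p$, let $\xi_i$ be the sign of $(s_i-x)(2x-1)$. These variables are independent with mean $-\theta$. Summing them outward from $p$ gives two independent walks $S^-$ and $S^+$. If $x$ is the median of an admissible range $[p-a,p+b]$, then $a+b\ge\kappa$ and $S^-_a+S^+_b\ge-1$. So the two suprema in \eqref{eq:tail} have sum at least $y=\theta\kappa/2-1$. They are independent, and each is stochastically dominated by an exponential variable of rate $\theta$. The probability is thus at most $(1+\theta y)e^{-\theta y}$. The second part follows, since $\theta y\ge\kappa(\theta-2/\kappa)^2/2$.

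Finally, $\theta$ is uniform on $(0,1)$ and $\int_0^\infty G(w)\,dw=\frac32\sqrt{\pi/2}<2$. So $s_p$ is returned by $F_{med}$ with probability at most $2/\kappa+2/\sqrt\kappa$.
\end{proof}

\subsection{The Number of Determined Speeds}
The order $1/\sqrt k$ is correct, and the attack of Lemma \ref{lem:cross} alone finds almost all the speeds that can be found.

\begin{theorem}\label{thm:rand}
Let the speeds be in uniformly random order. If $k\to\infty$ and $n/k\to\infty$, then
\[
\frac{\sqrt k}{n}\,D(s)\longrightarrow\frac2{\sqrt\pi}
\]
in $L^1$, and hence in probability.
\end{theorem}
\begin{proof}
We condition on $s_p=x=\frac12+\frac u{2\sqrt k}$ for a fixed $u\ne0$, bound the probability that $p$ is determined from both sides, and integrate over $u$.

\paragraph{Identify the Limit}\mbox{}\\
Let $W$ be a standard Brownian motion and $\Phi$ the standard normal distribution function. We use the invariance principle for triangular arrays \cite{billingsley} in the following form. If a walk $S$ has independent identically distributed $\pm1$ steps of mean $-(|u|+o(1))/\sqrt k$, then the linear interpolation of $t\mapsto S_{kt}/\sqrt k$ converges in distribution to $W(t)-|u|t$, in the uniform norm on each $[0,T]$. By \eqref{eq:tail}, for every fixed $z$,
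\[
\limsup_{k\to\infty}\Pr\Big[\sup_{j\ge Tk}S_j\ge-z\sqrt k\Big]\le e^{|u|z-u^2T/2},
\]
which tends to $0$ as $T\to\infty$. So for $h=o(k)$,
\begin{equation}\label{eq:conv}
k^{-1/2}\sup_{j\ge k-h}S_j\ \longrightarrow\ Y=\sup_{t\ge1}\,(W(t)-|u|t)\quad\text{in distribution.}
\end{equation}
The variable $Y$ has no atoms, being the sum of $W(1)$ and an independent variable. By time inversion and the reflection principle, $\sup_{t\ge1}W(t)/t$ is distributed as the absolute value of a standard normal variable. Hence $\Pr[Y>0]=2(1-\Phi(|u|))$. The probability that at least one of two independent copies of $Y$ is positive is
\[
g(u)=1-(2\Phi(|u|)-1)^2 .
\]
For independent standard normal variables $N_1,N_2$,
\begin{equation}\label{eq:const}
\frac12\int_{-\infty}^\infty g(u)\,du=\E\max(|N_1|,|N_2|)=\frac{\E|N_1+N_2|+\E|N_1-N_2|}2=\frac2{\sqrt\pi}.
\end{equation}

\paragraph{Bound Every Attacker}\mbox{}\\
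Let $h=\lceil k^{3/4}\rceil$ and $\delta=k^{-2/3}$. Extend $s$ by independent uniform speeds to all integers. By the restriction property, it suffices to bound the probability that $p\in[1,n]$ is determined in the assignment on $[1,n+h]$.

Suppose $u>0$. Let $\xi_i=1$ if $s_i\ge x-\delta$, and $\xi_i=-1$ otherwise. For $i\ne p$ these variables are independent with mean $-(u+o(1))/\sqrt k$. Put $S^\pm_j=\sum_{i=1}^j\xi_{p\pm i}$, and consider three events:
\begin{enumerate}
\item[(i)] Some $q\in[p+1,p+h]$ has $|s_q-x|\le\delta$.
\item[(ii)] Each of $[p-k+h,p-1]$ and $[p+h,p+k]$ contains a speed below $1/4$ and a speed above $3/4$.
\item[(iii)] For both signs, $\sup_{j\ge k-h}S^\pm_j<-1-\max_{0\le j\le h}|S^+_j|$.
\end{enumerate}
The probabilities of (i) and (ii) tend to $1$, since $h\delta\to\infty$ and $k-h\to\infty$. As $h=o(k)$, the quantity $k^{-1/2}\max_{j\le h}|S^+_j|$ tends to $0$ in probability. By \eqref{eq:conv} and the independence of the two walks, the probability of (iii) tends to $1-g(u)$.

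Assume that all three events hold and that $k$ is large. Let $I=[a,b]$ be an admissible range containing exactly one of $p,q$. Then $I$ contains one of the two ranges in (ii), so its minimum and maximum lie outside $[x-\delta,x+\delta]$. The sum of $\xi_i$ over $I$ is
\[
\begin{cases}
S^-_{p-a}+1+S^+_{b-p}, & \text{with $p-a\ge k-h$ and $b-p<h$, if $p\in I$,}\\
S^+_{b-p}-S^+_{a-p-1}, & \text{with $b-p\ge k$ and $a-p-1<h$, if $q\in I$.}
\end{cases}
\]
By (iii) this sum is negative. So more than half of the speeds in $I$ are below $x-\delta$, and so is the median. By Lemma \ref{lem:swap}, $p$ is not determined. For $u<0$, let $\xi_i=1$ exactly when $s_i\le x+\delta$. The same argument then puts the median above $x+\delta$.

Thus $\Pr[p\text{ is determined}\mid s_p=x]\le g(u)+o(1)$ for each $u\neq0$, uniformly in $p$ and $n$. A determined position is returned. By Lemma \ref{lem:single}, being returned by $F_{min}$ or $F_{max}$ has probability at most $4/k$. Being returned by $F_{med}$ has conditional probability at most $G(|u|/2-2)$, which is integrable in $u$. Since $dx=du/(2\sqrt k)$, dominated convergence and \eqref{eq:const} give
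\begin{equation}\label{eq:upper}
\limsup\frac{\sqrt k}n\,\E D(s)\le\frac2{\sqrt\pi}.
\end{equation}

\paragraph{Show that the Bound Is Attained}\mbox{}\\
Fix an integer $T\ge2$. For $Tk<p\le n-Tk$, let $S^\pm_j$ now be the sum of the signs of $s_{p\pm i}-s_p$ over $1\le i\le j$. Let $A_p$ be the event that $|s_p-\frac12|\le T/(2\sqrt k)$ and that at least one of these two walks takes both a positive and a negative value for $k\le j\le Tk$. A positive value means that the corresponding range has median above $s_p$, and a negative value means that it has median below $s_p$. By Lemma \ref{lem:cross}, $A_p$ implies that $p$ is determined. So $D(s)\ge Z$, where $Z$ counts the events $A_p$ that occur.

Let $g_T(u)$ be the probability that at least one of two independent copies of $W(t)-|u|t$ takes both signs on $[1,T]$. Taking both signs is an open condition in the uniform norm, and is unaffected by negating a path. The invariance principle and Fatou's lemma therefore give
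\[
\liminf\sqrt k\,\Pr[A_p]\ge c_T:=\frac12\int_{-T}^Tg_T(u)\,du .
\]
Here $\Pr[A_p]$ does not depend on $p$. As $n/k\to\infty$, we get $\liminf\sqrt k\,\E Z/n\ge c_T$. Since $W(t)-|u|t\to-\infty$ almost surely, $g_T(u)$ increases to $g(u)$ as $T\to\infty$. So $c_T$ increases to $2/\sqrt\pi$.

The events $A_p$ and $A_q$ are independent when $|p-q|>2Tk$. The conditions on $s_p$ and $s_q$ alone give $\Pr[A_p]\le T/\sqrt k$, and $\Pr[A_p\cap A_q]\le T^2/k$ for $p\ne q$. Hence
\[
\operatorname{Var}Z\le nT/\sqrt k+4T^3n,
\]
and the variance of $\sqrt k\,Z/n$ tends to $0$.

Put $X=\sqrt k\,D(s)/n$ and $\gamma=2/\sqrt\pi$. For any $\varepsilon>0$, choosing $T$ large and applying Chebyshev's inequality shows that $\Pr[X<\gamma-\varepsilon]\to0$. As $X\ge0$, it follows that $\E\max(\gamma-X,0)\to0$. Together with \eqref{eq:upper}, this gives
\[
\E|X-\gamma|=\E X-\gamma+2\,\E\max(\gamma-X,0)\longrightarrow0 .\qedhere
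\]
\end{proof}

\section{Conclusions}\label{sec:conc}
Query-set-size control over ranges on a line can protect far more than one record from minimum, maximum and median queries. On the best data an attacker determines about $2n/(2k-1)$ speeds, and we have found the exact number for all $n\ge k\ge7$. If every speed that appears in a result is counted as lost, the least possible loss is about $4n/(k+1)$. On data in random order the attacker determines about $2n/\sqrt{\pi k}$ speeds. Almost all of this last loss is due to the median, since minimum and maximum queries return at most $4n/k$ speeds in expectation.

Several questions remain. For $k\in\{4,5,6\}$ we have only bounds on $D(n,k)$ in general, and the bounds of Theorem \ref{thm:ret} differ in their third-order term. Our results concern exact disclosure, and it would be useful to know how closely an attacker can approximate the remaining speeds on random data. It is also natural to ask for the corresponding constants for planar and three-dimensional placements, and for speeds that are correlated along the road.

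\end{document}
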